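# Learning state preparation circuits throughout fracton and liquid phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kim and Ranard showed how to learn preparation circuits for ground states with liquid topological order and strictly finite-range correlations. They left open both non-liquid phases and states with correlation tails. We give polynomial-time algorithms for both, in any dimension. They apply to every commuting projector model that has local topological order on a family of staircase-shaped regions. We prove this property for all translation-invariant topological stabilizer models, including Haah's cubic code, and for the non-abelian models obtained by gauging them. For such a state conjugated by an unknown constant-depth circuit, a classical algorithm turns constant-size marginals into a circuit of depth $O(\ell)$ that prepares the state on a box of side $\ell$. For a gapped ground state anywhere in the phase, a quantum algorithm learns a circuit of depth $\ell^{1+o(1)}$ in polynomial time. It is not told the Hamiltonian, the phase, or an adiabatic path.

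## 1 Introduction

A quantum simulation of a many-body system usually starts from a ground state, and so it needs a circuit that prepares one. Even when a short circuit exists, finding it is a separate problem. One approach is to infer the circuit from data, such as copies of the state or its local reduced density matrices.

For states produced by constant-depth circuits, this was achieved in one and two dimensions by Huang et al. [2], and in all dimensions by Landau and Liu [3] and by Kim, Kim and Ranard [1]. Ref. [1] also treats long-range entangled states. Its tool is *local extendibility*: a patch of the state can be enlarged by a local channel, at the price of discarding a little of its edge. Hu et al. [4] carried this method over to mixed states in the trivial phase.

Two restrictions remain, and both are posed as open problems in Ref. [1]. The first is that the order must be liquid. Kim, Kitaev and Ranard [5] showed that extendibility in all directions forces excitations to be mobile. This excludes fracton models such as Haah's code [6] and the X-cube model [7].

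The second is that correlations must vanish beyond a fixed distance, whereas a typical gapped ground state has tails. Truncating the tails at inverse-polynomial accuracy requires patches of at least logarithmic diameter. In two or more dimensions, tomography on such patches takes quasi-polynomial time.

We remove both restrictions. For the first, we show that it suffices to extend a patch in one direction, and that for a translation-invariant stabilizer model every totally irrational direction works. For the second, we learn extending maps of low accuracy on small patches and then use the spectral gap to amplify the accuracy.

The closest earlier construction is in Ref. [5, Section 10], which prepares ground states of commuting Hamiltonians with local topological order on all topological balls. That hypothesis is designed to exclude fractons, and tails are not treated there. Explicit circuits for particular known fracton Hamiltonians appear in Refs. [10–12].

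Our proofs draw on the following ideas:

- Leading-term arguments for stabilizer modules, used by Haah [13] and, for local decoding, by Selub, Bhardwaj and Lake [14].
- The algebraic treatment of commuting terms by Bravyi and Vyalyi [16], and local operations that fix the target state, as in Ref. [3].
- Energy filtering [17, 18], and learning a Hamiltonian from convex constraints [19, 20].

Section 2 states the results. Section 3 defines our class of models and shows that it contains the fracton examples. Section 4 constructs and learns the extending maps, and Section 5 assembles them into algorithms. Section 6 discusses what remains open.

## 2 Summary of results

Let $\omega$ be a state on $\mathbb Z^D$ with $D\ge2$. The task is to prepare its reduced density matrix $\omega_\Lambda$ on a box $\Lambda=[0,\ell)^D$ of $n=\ell^D$ sites. The learner has access to $\omega$ on a concentric box of side $19\ell$. Circuits are geometrically local and may use ancillas, which are discarded at the end.

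We call a commuting projector model *sweepable along* $u\in\mathbb R^D$ if it has local topological quantum order (LTQO) [15] on every box cut off by a surface nearly perpendicular to $u$. Definition 1 makes this precise. Translation invariance is not part of the definition.

**Theorem 1.** *Let $u$ have rationally independent coordinates. Every translation-invariant, topologically ordered Pauli stabilizer model on $\mathbb Z^D$, with any qudit dimension, is sweepable along $u$. Gauging a finite on-site symmetry of the terms of a sweepable model gives a sweepable model.*

This covers Haah's code, the X-cube model and all toric codes. It also covers quantum double models of every finite group in every dimension, and non-abelian fracton models obtained by gauging a permutation of layers [8, 9]. The single direction $u=(\sqrt2,\sqrt3,\sqrt5,\dots)$ serves for all of them.

**Theorem 2.** *Let $\omega$ be obtained by applying a constant-depth circuit to the ground state of a sweepable model. There is a classical algorithm that takes the marginals of $\omega$ on cubes of side $O(1)$, to precision $\mathrm{poly}(\epsilon/n)$, and runs in time $\mathrm{poly}(n/\epsilon)$. It outputs a circuit of depth $O(\ell)$ that prepares $\omega_\Lambda$ to trace distance $\epsilon$.*

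Our main result concerns the entire gapped phase [Definition 2].

**Theorem 3.** *Let $\omega$ be a gapped ground state of a finite-range Hamiltonian $H$, lying in the phase of a sweepable model. Let $\epsilon\ge1/\mathrm{poly}(n)$. With high probability one can learn a circuit of depth*
$$\ell\cdot\exp(\mathrm{poly}(\log\log n))=\ell^{1+o(1)}$$
*that prepares $\omega_\Lambda$ to trace distance $\epsilon$, at the following cost.*

- *If $H$ is unknown: $\mathrm{poly}(n)$ copies and $\mathrm{poly}(n)$ time on a quantum computer.*
- *If $H$ is known: local tomography on $n^{o(1)}$ copies and $n^{1+o(1)}$ classical time.*

The learner is given $u$ and bounds on the constants in the hypotheses. It is not given the commuting model or the map relating that model to $\omega$. Depth $\Omega(\ell)$ is necessary already for the toric code [24]. In the worst case, the depth is therefore optimal in Theorem 2 and optimal up to $\ell^{o(1)}$ in Theorem 3.

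### 2.1 Approach

We grow a region in which all terms of the commuting model are satisfied. If the state on this region is the true marginal, then any further set of terms can be satisfied by a local operation [Lemma 2]. The result need not be the true marginal on the larger region. LTQO restores that property once a thin boundary layer is dropped. So LTQO is needed only for the shapes that occur during growth, and we are free to choose those shapes.

A stack of toric code layers shows why the choice matters. A bumpy surface parallel to the layers can cut a layer in an annulus, where LTQO fails. A tilted surface with gentle bumps cannot. Dickson's lemma gives the same conclusion for every translation-invariant stabilizer model.

When there are tails, we can only afford extending maps with error $1/\mathrm{polylog}(n)$. A sweep then leaves many excitations behind. We modify each map so that it fixes the true ground state to accuracy $1/\mathrm{poly}(n)$ [Lemma 5]. A second sweep over the same thin slab then creates almost no new excitations, and it removes each old one with high probability. After $O(\log n)$ sweeps the slab is correct to inverse-polynomial accuracy.

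### 2.2 Notation and convention

Each site carries a qudit of dimension $s$. Distances use the maximum norm, $B(x,r)$ is the cube of radius $r$ about $x$, and $\mathbf 1=(1,\dots,1)$. For $r\ge0$ we write
$$X(r)=\bigcup_{x\in X}B(x,r),\qquad X(-r)=\{x:B(x,r)\subseteq X\}.$$

We represent a channel by an isometry $V=\sum_jV_j\otimes|j\rangle$ into the system and a fresh ancilla. It is supported on $N$ if all $V_j$ are. The trivial isometry is $\iota=1\otimes|0\rangle$. We write $\|A\|_\omega=\omega(A^\dagger A)^{1/2}$.

The *standard basis* of Hermitian operators in dimension $\Delta$ consists of $|i\rangle\langle i|$, $|i\rangle\langle j|+|j\rangle\langle i|$ and $\mathrm i(|i\rangle\langle j|-|j\rangle\langle i|)$ for $i<j$. A Hermitian operator $O$ has $\Delta^2$ real coefficients in this basis, each at most $\|O\|$ in absolute value.

Constants may depend on $D$, $s$, $u$ and the constants in our hypotheses. We assume that $\ell$ is large.

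## 3 Sweepable models

Fix $u\in\mathbb R^D$ with all $u_i\ge1$, which is no loss after reflections and scaling. Call $u\cdot y$ the *height* of $y$, and put $\nu=u\cdot\mathbf 1$. For $0<\kappa\le1$ define
$$K=\{y\in\mathbb Z^D:u\cdot y\ge\kappa|y|\},\qquad F_t=\{y\in\mathbb Z^D:u\cdot y\le t\}.$$
The cone $K$ is closed under addition and contains $\mathbb N^D$.

A set $S$ is *lower* if $S-K\subseteq S$. The sets $F_t$ and $p-K$ are lower, as are unions, intersections and translates of lower sets. A *staircase* is a set $Q\cap S$ with $Q$ a finite box and $S$ lower. In particular, boxes are staircases. Since $S(-r)=S-r\mathbf 1$, the set $X(-r)$ is a staircase whenever $X$ is.

**Definition 1.** Let $h_x$, $x\in\mathbb Z^D$, be commuting projectors with $h_x$ supported on $B(x,r_0)$, where $r_0\ge1$. Let $P_X=\prod_{x\in X}h_x$, and let $\varphi$ be a state with $\varphi(h_x)=1$ for all $x$. The model is *sweepable* if, for some $\kappa$,
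$$P_XAP_X=\varphi(A)P_X\tag{1}$$
for every staircase $X$ and every $A$ supported on $X(-r_0)$.

### 3.1 Stabilizer models

A translation-invariant stabilizer model is generated by the translates of finitely many commuting, finitely supported Pauli operators. The group they generate contains no nontrivial scalar. The model is *topologically ordered* [13] if every finitely supported Pauli operator that commutes with the generators is, up to a phase, a product of them. We let $h_x$ project onto the joint $+1$ eigenspace of the generators attached to $x$.

*Proof of Theorem 1, first part.* Work modulo phases. Distinct sites have distinct heights, so a nontrivial stabilizer has a unique highest site in its support. Call this its *top*.

Let $\sigma$ be a nontrivial one-site Pauli operator and let $(a,b)\in\mathbb N^{2D}$. Say that $(\sigma,a,b)$ is *realized* if some stabilizer supported in $\prod_i[-a_i,b_i]$ has top $0$ and acts there as $\sigma$. For each $\sigma$, the realized pairs $(a,b)$ form an upward closed subset of $\mathbb N^{2D}$. By Dickson's lemma, such a set has finitely many minimal elements. Choose a stabilizer realizing each minimal element, for each $\sigma$, and call these the *witnesses*.

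There are finitely many witnesses, and every site of a witness other than $0$ has negative height. So for small $\kappa$, all witnesses are supported in $-K$.

Now let $g$ be a stabilizer supported in a staircase $Q\cap S$, with top $x$. Then the triple given by $g_x$ and the box $Q-x$ is realized. Hence some translated witness has top $x$, agrees with $g$ at $x$, and is supported in $Q\cap(x-K)\subseteq Q\cap S$. Dividing $g$ by it lowers the top and keeps the support in $Q\cap S$. Since $Q$ is finite, this process ends. Thus $g$ is a product of translated witnesses supported in $Q\cap S$.

Take $r_0$ large enough that each witness is a product of generators attached to sites of $B(0,r_0)$. Let $A$ be a Pauli operator on $X(-r_0)$. If $A$ fails to commute with a generator, that generator is attached to a site of $X$, and both sides of (1) vanish. Otherwise $A$ is proportional to a stabilizer. The previous paragraph, applied to the staircase $X(-r_0)$, writes that stabilizer as a product of generators attached to $X$. So (1) holds again, and linearity finishes the proof. ∎

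### 3.2 Gauging

Suppose a finite group $G$ acts on each site, and each $h_x$ commutes with the global action. Put a register $\mathbb C[G]$ on each edge, assigned to its lower endpoint. For $\gamma$ a $G$-valued function on a set of sites, let $U(\gamma)$ be the corresponding product of on-site actions. Let $a(\gamma)$ be the edge configuration $a_{vw}=\gamma_v\gamma_w^{-1}$.

Every flat configuration on the cube $B(x,r_0)$ is of the form $a(\gamma)$, with $\gamma$ unique up to right multiplication by a constant. So
$$\tilde h_x=\sum_{a=a(\gamma)\text{ flat on }B(x,r_0)}|a\rangle\langle a|\otimes U(\gamma)h_xU(\gamma)^\dagger$$
is a well-defined, gauge-invariant projector. These projectors commute, because a configuration that is flat on two overlapping cubes is given by a single $\gamma$ on their union. The gauged term $h'_x$ is $\tilde h_x$ times the average over gauge transformations at $x$.

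*Proof of Theorem 1, second part.* Let $X$ be a nonempty staircase, and put $X^+=X(r_0)$ and $Y=X(-r_0)$. The set $X^+$ is closed under decreasing coordinates within its bounding box. It therefore spans a contractible cubical complex. Each plaquette of this complex lies in some $B(x,r_0)$ with $x\in X$. So on the range of $P'_X=\prod_{x\in X}h'_x$, the configuration on $X^+$ has the form $a(\gamma)$.

Represent a vector in this flat sector by the function $\Psi(\gamma)=U(\gamma)^\dagger\langle a(\gamma)|\Psi\rangle$. The functions that occur are those with $\Psi(\gamma g)=U(g)^\dagger\Psi(\gamma)$ for constant $g$. In this representation $\tilde h_x$ acts as $h_x$, and the gauge average at $x$ averages over $\gamma_x$.

The range of $P'_X$ thus consists of the functions that are independent of $\gamma|_X$ and take values in the range of $P_X$. It is nonzero: take $\Psi(\gamma)=U(\gamma_v)^\dagger\chi$, where $v\in X^+\setminus X$, the element $\gamma_v$ acts on all of $X^+$, and $P_X\chi=\chi$.

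Next, $X^+\setminus Y$ is connected. Indeed, the complexes spanned by $X^+$ and by $\mathbb Z^D\setminus Y$ are connected and cover $\mathbb R^D$, so their intersection is connected by Mayer–Vietoris.

Let $O$ be supported on $X(-r_0-1)$, so that it touches only sites and edges inside $Y$. Suppose $O$ connects $a(\gamma)$ to another flat configuration. By connectedness, that configuration is $a(\gamma')$ for a unique $\gamma'$ that equals $\gamma$ outside $Y$. Hence the compression of $O$ to the flat sector acts only on $\gamma|_Y$ and on the matter in $Y$.

On the range of $P'_X$, the variables $\gamma|_Y$ are in the uniform superposition, and (1) applies to the matter. So $P'_XOP'_X$ is a multiple of $P'_X$. Comparing with a large box containing $X$ shows that the multiple does not depend on $X$. These multiples define the required ground state, and (1) holds with $r_0+1$ in place of $r_0$. ∎

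### 3.3 Stability within a phase

**Definition 2.** A state $\omega$ is *in the phase of* $\varphi$ if $\omega=\varphi\circ\alpha^{-1}$ for an automorphism $\alpha$ with the following property. There are $C_0,a>0$ such that, for every $A$ on a single site $x$, both $\alpha(A)$ and $\alpha^{-1}(A)$ are within $C_0\exp(-r^a)\|A\|$ of operators on $B(x,r)$.

Gapped paths of local Hamiltonians produce such automorphisms [22]. In particular, weak finite-range perturbations of a sweepable model have gapped ground states of this form [15, 23].

Let $A$ be supported on $Y$, possibly with ancilla legs. For a unitary $O$ at a site at distance $j\ge1$ from $Y$,
$$\|[\alpha(A),O]\|=\|[A,\alpha^{-1}(O)]\|\le2C_0\exp(-(j-1)^a)\|A\|.$$
Define the *truncation* of $\alpha(A)$ to $Y(r)$ by averaging over unitaries at all other sites. Summing the bound above, truncation changes $\alpha(A)$ by at most
$$|Y|f(r)\|A\|,\qquad f(r)=O(\exp(-r^{a/2})).\tag{2}$$
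The same holds for $\alpha^{-1}$. If $\alpha$ is a constant-depth circuit, we may take $f(r)=0$ for $r$ beyond a constant.

Put $q_x=\alpha(1-h_x)$ and $\Pi_X=\alpha(P_X)$. These projectors commute and $\omega(q_x)=0$. They appear only in the analysis. Since $1-\Pi_X\le\sum_{x\in X}q_x$, every operator $\Gamma$ satisfies
$$\|(1-\Pi_X)\Gamma\|\le\sum_{x\in X}\|q_x\Gamma\|.\tag{3}$$

**Lemma 1.** *If $X$ is a staircase and $A$ is supported on $Y\subseteq X(-r-r_0)$, then*
$$\|\Pi_XA\Pi_X-\omega(A)\Pi_X\|\le2|Y|f(r)\|A\|.$$

*Proof.* Truncate $\alpha^{-1}(A)$ to $Y(r)$, apply (1), and map back with $\alpha$. ∎

## 4 Extending maps

### 4.1 Existence

The next lemma uses only commutativity. It says that the obstruction to adding new terms is a local observable on the old region, and that the true state never exhibits it.

**Lemma 2.** *Let $X$ and $C$ be finite sets. There are a projector $z$ on $X(r_0)\cap C(r_0)$ and an isometry $V$ on $C(r_0)$, both commuting with $h_x$ for all $x\in X$, such that*
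$$\varphi(z)=1,\qquad P_CVz=Vz,\qquad VP_C=\iota P_C.$$

*Proof.* Let $\mathcal A$ be the algebra of operators on $C(r_0)$ that commute with all $h_x$, $x\in X$. It is a direct sum of matrix algebras and contains $P_C$. Let $z$ be the sum of the units of those summands in which $P_C$ is nonzero. Then $z\ge P_C$, so $\varphi(z)=1$.

Every operator on $C(r_0)\setminus X(r_0)$ belongs to $\mathcal A$ and hence commutes with $z$. This gives the claimed support of $z$.

Split $z-P_C$ into minimal projectors of $\mathcal A$. Each lies in a summand where $P_C\neq0$, so a partial isometry in $\mathcal A$ maps it into the range of $P_C$. We obtain $V_1,\dots,V_k\in\mathcal A$ with $\sum_jV_j^\dagger V_j=z-P_C$ and $P_CV_j=V_j$. Complete the isometry with $V_0=P_C$ and $V_{k+1}=1-z$. ∎

### 4.2 Learning an extending map

The learner does not know the projectors $q_x$. It can nevertheless find a map that is correct on all inputs satisfying the old terms, by searching for the map together with a proof of its correctness.

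**Lemma 3.** *Fix an integer $c$ and let $0<\delta<1/2$. There is $w=\mathrm{poly}(\log(1/\delta))$ for which the following holds. If $\alpha$ is a constant-depth circuit, one can take $w=O(1)$.*

*Let $X$ be a staircase, and let $C_1,C_2,\dots$ be finitely many sets of diameter at most $cw$, at pairwise distance greater than $4w$. One can find isometries $V^{(i)}$ on $C_i(w)$ with $\|V^{(i)}-\iota\|_\omega\le\delta$ whose product $W$ satisfies*
$$\|q_xW\Pi_{X'}\|\le\delta\tag{4}$$
*for every $x\in X(-w)\cup\bigcup_iC_i$ and every staircase $X'\supseteq X\cap B(x,(c+7)w)$.*

*Each $V^{(i)}$ is computed classically from the marginal on $C_i(4w)$. The time and the inverse precision are at most $s^{O(w^D)}\mathrm{poly}(1/\delta)$.*

*Proof.* Choose $r_1\ge r_0$ so that the truncation $g_x$ of $q_x$ to $B(x,r_1)$ has error at most $\delta^2/4$. Let $\Delta$ be the Hilbert space dimension of this cube, and put $\delta_1=\delta^2/(8\Delta^2)$.

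For $r\ge r_1+r_0$, put $w=10r$, $M=((c+8)w+1)^D$ and $\zeta=M^2f(r)$. Choose $r$ so that $\zeta/\delta_1^2$ is below a small absolute constant. By (2), $w$ has the stated size.

Fix one set $C=C_i$, and define
$$C^*=(X(-w)\cup C)\cap C(2w),\qquad Y=X(-2r)\cap C(4w).$$
Let $A$ range over the standard basis elements on the cubes $B(x,r_1)$, $x\in C^*$, and their negatives. We look for an isometry $V$ on $C(w)$ and Hermitian operators $Z_A$ on $Y$ with
$$V^\dagger AV\le Z_A,\qquad\|Z_A\|\le\frac{20M}{\delta_1},\qquad\omega(Z_A)\le\omega(A)+\delta_1,\qquad\sum_j|\omega(V_j)|^2\ge1-\delta_1.\tag{5}$$
This is a semidefinite program in the $Z_A$ and the Choi matrix of $V$.

*Feasibility.* Apply Lemma 2 to $X(-4r)$ and $C(2r)$, obtaining $z$ and $V^0$. Put $X_0=X(-4r)\cap C(3w)$ and $\Pi=\alpha(z)\Pi_{X_0}$. The range of $\alpha(V^0)\Pi$ lies in that of $\Pi_{X_0\cup C(2r)}$. The set $X_0\cup C(2r)$ contains $B(x,2r)$ for every $x\in C^*$.

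Truncate $\alpha(V^0)$ to $C(4r)$ and take its polar part. This is an isometry $V$ within $O(\zeta)$ of $\alpha(V^0)$. Let $E=V^\dagger AV-\omega(A)$. Lemma 1 on $B(x,2r)$ gives $\|\Pi E\Pi\|=O(\zeta)$. Since $\|E\|\le2$, bounding the off-diagonal blocks by Cauchy–Schwarz gives
$$E\le O(\zeta)+\frac{\delta_1}4+\frac{18}{\delta_1}(1-\Pi).\tag{6}$$

Now $1-\Pi\le\alpha(1-z)+\sum_{y\in X_0}q_y$, and the right side has expectation zero in $\omega$. Truncating each of its terms at radius $r$ costs $O(\zeta)$ in total and gives an operator on $Y$. Substituting into (6) yields $Z_A$ with the required norm and with
$$\omega(Z_A)\le\omega(A)+\delta_1/4+O(\zeta/\delta_1)\le\omega(A)+\delta_1/2.$$
Also $|\omega(V_0)|\ge1-O(\zeta)$, since $\varphi(V^0_0)=1$.

Thus both constraints involving $\omega$ can be met with slack $\delta_1/2$. A solution of (5) can therefore be computed from an estimate of the marginal with trace-norm error $\delta_1^2/(1000M)$.

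*Correctness.* Take any solution. Rotate the ancilla so that $\omega(V_0)\ge0$ and $\omega(V_j)=0$ for $j\neq0$. Then $\|V-\iota\|_\omega^2=2-2\omega(V_0)\le2\delta_1\le\delta^2$.

Let $x\in C^*$. No other gate meets $B(x,r_1)$, so $W^\dagger g_xW=V^\dagger g_xV$. Moreover $X'\supseteq X\cap C(5w)\supseteq Y(2r)$. Lemma 1 applied to $Z_A$ gives
$$\Pi_{X'}V^\dagger AV\Pi_{X'}\le(\omega(A)+2\delta_1)\Pi_{X'}.$$
Expanding $g_x$ in the standard basis, we obtain
$$\|q_xW\Pi_{X'}\|^2\le\delta^2/4+\omega(g_x)+2\Delta^2\delta_1\le\delta^2.$$

Finally, suppose $x\in X(-w)$ lies in no $C_i(2w)$. Then $W$ commutes with $g_x$, and $q_x\Pi_{X'}=0$. This again gives (4). ∎

### 4.3 Circuit construction

Each layer supplied by Lemma 3 loses a boundary layer of thickness $w$. We now arrange for one side of the region to advance faster than this. Put
$$b=\lceil8\nu/\kappa\rceil+2,\qquad J=b^D,\qquad c=\lceil32\nu J/\kappa\rceil,\qquad m=4Jw.$$

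A *round* starts from a staircase $Q\cap F_t$ and has $J$ layers. Consider the points $p\in m\mathbb Z^D$ with $t\le u\cdot p\le t+3\nu m$. Divide them into $J$ classes according to $p/m$ modulo $b$. Set $S_0=F_t$ and
$$S_i=S_{i-1}(-w)\cup\bigcup_{p\text{ in class }i}(p-K),\qquad X_i=Q(-iw)\cap S_i.$$
Then $X_i$ is a staircase. It is the union of $X_{i-1}(-w)$ and the *cells*
$$C_p=\big(Q(-iw)\cap(p-K)\big)\setminus S_{i-1}(-w).$$

Since $S_{i-1}(-w)\supseteq F_{t-\nu m}$, all points of a cell have height in
$$(t-\nu m,\ t+3\nu m].\tag{7}$$
By the definition of $K$, the cell $C_p$ lies within $4\nu m/\kappa$ of $p$. So cells have diameter at most $cw$, and cells of one class are at distance at least $2m>4w$. Lemma 3 therefore applies to every layer.

We claim that $S_J\supseteq F_{t+\nu m}$. It suffices to consider $y$ with $|u\cdot y-t|\le\nu m$. Round each coordinate of $y+m\mathbf 1$ up to a multiple of $m$. The result $p$ is one of our points, and $y\in(p-K)(-m)\subseteq S_J$.

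We now shrink $X_J$ accordingly, so that a round performs the step
$$Q\cap F_t\ \longrightarrow\ Q(-m/4)\cap F_{t+\nu m}.\tag{8}$$
We say that it *advances* by $m$ and *erodes* by $m/4$. A *sweep* is a sequence of consecutive rounds.

The next lemma says that, apart from tails, the error of a sweep at one site does not grow with the area being swept.

**Lemma 4.** *Let $R\ge m$, and suppose every $q_y$ is within $\eta$ of an operator on $B(y,R)$. Let $W=W_T\cdots W_1$ be a sweep of $T$ layers through staircases $X_0=Q\cap F_t,\dots,X_T$. For $x\in X_T$,*
$$\|q_xW\Pi_{X_0}\|\le O\big(T(Tw+R)^D\big)\delta+2T|Q|\eta.$$

*Proof.* Put $t_*=t-3\nu R$ and $p_i=x+(T-i)(c+7)w\mathbf 1$. Define the staircases
$$X_i'=X_i\cap\big(F_{t_*}\cup(p_i-K)\big).$$
We bound $\|q_yW_i\Pi_{X'_{i-1}}\|$ for $y\in X'_i$.

If $y\in F_{t_*}$, then by (7) no gate meets $B(y,R)$, and $y\in X'_{i-1}$. The norm is at most $2\eta$.

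Otherwise $y\in(p_i-K)\setminus F_{t_*}$, a set of $O((Tw+R)^D)$ sites. In this case $B(y,(c+7)w)\subseteq p_{i-1}-K$, so (4) bounds the norm by $\delta$.

Now apply (3) to each layer and add the errors, using $X'_0\subseteq X_0$ and $x\in X'_T$. ∎

### 4.4 Making an extending map preserve the ground state

We now use the gap. Write $H=\sum_a\theta^*_a\sigma_a$ with $|\theta_a^*|\le1$. Here the $\sigma_a$ form a known list of Hermitian operators of norm at most one and bounded diameter, with $O(1)$ of them at each site. That $\omega$ is a gapped ground state means that, for some $\gamma>0$ and all local $O$,
$$\omega(O^\dagger[H,O])\ge\gamma\big(\omega(O^\dagger O)-|\omega(O)|^2\big).\tag{9}$$
Adding an arbitrary scalar to $O$ shows that $\omega([H,O])=0$.

We use two standard tools. The first is the Lieb–Robinson bound [25]. Under any Hamiltonian of this form, an operator $A$ on $N$ evolves in time $t$ to within $O(|N|)\|A\|\exp(O(|t|)-\Omega(r))$ of an operator on $N(r)$. The second is the calculus of block encodings [26]. They are closed under products and convex combinations, and a block-encoded Hermitian operator with normalization $O(1)$ can be exponentiated to error $\eta$ with $O(\log(1/\eta))$ calls.

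**Lemma 5.** *Let $\lambda=\log n$, let $1/\mathrm{poly}(n)\le\eta\le1/n$, and let $\delta=\lambda^{-c_0}$ for a constant $c_0>0$. Let $V$ be an isometry on a set $N$ of diameter $\mathrm{poly}(\log\lambda)$, with ancilla dimension at most $s^{2|N|}$ and $\|V-\iota\|_\omega\le\delta$. Using $\mathrm{poly}(n)$ copies and quantum time, one can find a local circuit $\widetilde V$ on $N(\lambda^4)$, of size $\exp(\mathrm{poly}(\log\lambda))$, such that*
$$\|\widetilde V-V\|=O(\lambda\delta),\qquad\|\widetilde V-\iota\|_\omega\le\eta.$$
*If $H$ is known, classical time $n^{o(1)}$ suffices, given a marginal of diameter $\mathrm{poly}(\log\lambda)$ to precision $n^{-o(1)}$.*

*Proof.* For $\theta\in[-1,1]^M$, let $H_\theta=\sum_a\theta_a\sigma_a$, where the sum is over the $M=\mathrm{poly}(\lambda)$ terms inside $N(\lambda^4)$. Write $\tau_t(O)=\exp(\mathrm itH_\theta)O\exp(-\mathrm itH_\theta)$. Put $A=(V-\iota)^\dagger(V-\iota)$, so that $\omega(A)\le\delta^2$. Put $\mu=\eta^3$.

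*Step 1: a filter.* We need an even probability density $g$ with compactly supported Fourier transform, and a function $g_1$, such that
$$g'=g_1*g,\qquad\|g_1\|_1\le\gamma/2,\qquad g(t)+|g_1(t)|=O\big(\exp(-\sqrt{|t|})\big).$$
Take an even cutoff of Gevrey class $3/2$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Its inverse Fourier transform $\chi$ and the derivative $\chi'$ decay as $\exp(-\Omega(|t|^{2/3}))$. Set $g(t)\propto\chi(\beta t/4)^2$ and $g_1(t)=\beta^2\chi'(\beta t)$. The frequencies of $g$ lie in $[-\beta,\beta]$, so $g'=g_1*g$. Also $\|g_1\|_1=\beta\|\chi'\|_1$, so a small constant $\beta$ works.

Choose $t_0=O(\log^2(1/\delta))$ with $\int_{|t|>t_0}g\le\delta$. Choose $t_1=O(\lambda^2)$ with $\int_{|t|>t_1}(g+|g_1|)\le\mu^2$. Put $j=\lceil\log_2(1/\mu)\rceil$.

*Step 2: a local projector.* By the Lieb–Robinson bound, there is a box $N_1$ of diameter $\mathrm{poly}(\log\lambda)$ such that $\tau_t(A)$ is within $\delta^2$ of an operator on $N_1$, for all $\theta$ and all $|t|\le t_0$. We learn a projector $P$ with
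$$\omega(P)\ge1-\delta^2,\qquad\|P(O-\omega(O))P\|\le\delta^2\|O\|\quad\text{for Hermitian }O\text{ on }N_1.\tag{10}$$

Let $\Delta$ be the dimension of $N_1$ and put $\delta_2=(\delta^2/2\Delta^2)^2$. Solve the semidefinite program for $Z\ge0$ on $N_1(4r)$, of norm $O(|N_1(4r)|/\delta_2)$, with $\omega(Z)\le\delta_2$ and $\pm(O-\omega(O))\le Z$ for all standard basis elements $O$ on $N_1$. The argument around (6), with the trivial isometry and $\Pi=\Pi_{N_1(2r)}$, shows that it is feasible with slack for some $r=\mathrm{poly}(\log\lambda)$.

Let $P$ be the spectral projector of $Z$ below a threshold in $[\sqrt{\delta_2},2\sqrt{\delta_2}]$. Markov's inequality and expansion in the standard basis give (10). This step takes classical time $n^{o(1)}$.

*Step 3: a usable Hamiltonian.* Define
$$G=\int g(t)\tau_t(P)\,dt,\qquad O_t=\tau_t(G)-\omega(\tau_t(G)).$$
Note that $0\le G\le1$. We do not try to recover $\theta^*$. We only seek $\theta$ such that
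$$\begin{aligned}|\omega([H_\theta,\tau_t(O)])|&\le\mu&&\text{for }O\in\{A,P\},\ |t|\le t_0,\\ \operatorname{Re}\omega(O_t[H_\theta,O_t])&\ge\gamma\,\omega(O_t^2)-\mu&&\text{for }|t|\le jt_1.\end{aligned}\tag{11}$$

Given a current $\theta$, freeze the operators $\tau_t(O)$ and $O_t$. Consider the real affine functions of $\theta'$
$$\pm\mathrm i\,\omega([H_{\theta'},\tau_t(O)]),\qquad\operatorname{Re}\omega(O_t[H_{\theta'},O_t])-\gamma\,\omega(O_t^2).$$
Condition (11) says that each such function $\mathcal L$ has $\mathcal L(\theta)\ge-\mu$.

The frozen operators are supported on $N(\lambda^4)$ and are within $O(\mu^2)$ of operators on $N(O(\lambda^3))$. So the terms of $H$ missing from $H_{\theta^*}$ contribute at most $\mathrm{poly}(\lambda)\mu^2$ to the commutators. By (9) and $\omega([H,O])=0$, we have $\mathcal L(\theta^*)\ge-\mu/10$, whatever the current $\theta$ is. If $H$ is known, we take $\theta=\theta^*$ and this step is complete.

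Otherwise we use the relaxation method [21]. Check the conditions on a time grid of spacing $\mu/\mathrm{poly}(\lambda)$. The coefficients of $\mathcal L$ are built from expectations of short products of $\sigma_a$, $\tau_t(A)$ and $\tau_t(P)$, with some times drawn from $g$. Hadamard tests on $\mathrm{poly}(n)$ copies give an estimate $\widehat{\mathcal L}$ accurate to $\mu/10$ on $[-1,1]^M$, with failure probability $\exp(-n)$.

If some $\widehat{\mathcal L}(\theta)<-\mu/2$, project $\theta$ onto the half-space $\{\widehat{\mathcal L}\ge-\mu/5\}$ and then onto $[-1,1]^M$. Both sets contain $\theta^*$, and the gradient of $\widehat{\mathcal L}$ has norm $O(\sqrt M)$. So $\|\theta-\theta^*\|_2^2$ falls by $\Omega(\mu^2/M)$. After $O(M^2/\mu^2)$ updates no violation is found. Then (11) holds, since its expressions are $\mathrm{poly}(\lambda)$-Lipschitz in $t$.

*Step 4: consequences of (11).* For $|t|\le t_0$, the first line gives $\omega(\tau_t(A))\le2\delta^2$ and $\omega(\tau_t(P))\ge1-2\delta^2$. By (10),
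$$\|(V-\iota)\tau_t(P)\|^2=\|P\tau_{-t}(A)P\|=O(\delta^2).$$
Integrating against $g$, we get
$$\|(V-\iota)G\|=O(\delta),\qquad\omega(G)\ge1/2.\tag{12}$$

Let $\Omega$ be a vector representing $\omega$, and let
$$\xi(t)=O_t\Omega=(1-|\Omega\rangle\langle\Omega|)\tau_t(G)\Omega.$$
Then $\|\xi\|\le1$ and $|\omega(O_t[H_\theta,O_t])|=|\langle\xi(t),\xi'(t)\rangle|$. The second line of (11) therefore gives
$$\|\xi(t)\|\le\|\xi'(t)\|/\gamma+\sqrt{\mu/\gamma}\qquad(|t|\le jt_1).$$

The function $\xi$ is a convolution of a bounded function with $g$, so $\xi'=g_1*\xi$. Writing $m_i=\sup_{|t|\le it_1}\|\xi(t)\|$, we obtain $m_i\le m_{i+1}/2+O(\sqrt\mu)$ for $i\le j$. Hence
$$\|(G-\omega(G))\Omega\|=m_0=O(\sqrt\mu).\tag{13}$$

*Step 5: the corrected gate.* Extend $V$ to a unitary, and write $V=\exp(\mathrm i\Theta)\iota$ with $\Theta$ Hermitian and $\|\Theta\|\le\pi$. Since $|x|\le\frac\pi2|\exp(\mathrm ix)-1|$ on $[-\pi,\pi]$, Eq. (12) gives $\|\Theta\iota G\|=O(\delta)$. Put
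$$E=(1-\iota G\iota^\dagger)^j,\qquad V'=\exp(\mathrm iE\Theta E)\,\iota.$$
We have $\|\Theta(1-E)\|\le j\|\Theta\iota G\|$. Therefore $\|V'-V\|\le\|E\Theta E-\Theta\|=O(\lambda\delta)$. By (12) and (13),
$$\|V'-\iota\|_\omega\le\pi\|(1-G)^j\Omega\|\le\pi\big(2^{-j}+O(j\sqrt\mu)\big)\le\eta/2.$$

It remains to implement $V'$. The frequencies of $t\mapsto g(t)\tau_t(P)$ are at most $\beta+2M$. By Poisson summation, the integral defining $G$ equals its Riemann sum with spacing $1/(\beta+2M)$. Up to error $O(\mu)$, the operator $1-\iota G\iota^\dagger$ is thus a convex combination of $\mathrm{poly}(\lambda)$ projectors $1-\iota\tau_t(P)\iota^\dagger$ with $|t|=O(\lambda^2)$.

The operators $P$ and $\Theta$ act on $\mathrm{poly}(\log\lambda)$ qudits and can be compiled directly. So $E\Theta E$ has a block encoding of size $\exp(\mathrm{poly}(\log\lambda))$ and normalization $\pi$. Exponentiating it, with total error $\eta/2$, gives $\widetilde V$. Routing within $N(\lambda^4)$ costs a further factor $\mathrm{poly}(\lambda)$. ∎

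## 5 Circuit learning algorithms

Both algorithms start from $Q=\Lambda(8\ell)$ and $t=-8\nu\ell-1$. The staircase $Q\cap F_t$ is then empty, so nothing is required of the input state. They stop once the total advance reaches $10\ell$. In both, the total erosion is at most $7\ell$, so the final staircase contains $\Lambda(\ell)$.

Suppose the whole circuit $W$ satisfies $\|(1-\Pi_{\Lambda(\ell)})W\|\le\epsilon'$. By Lemma 1, every $A$ on $\Lambda$ with $\|A\|\le1$ obeys
$$\|W^\dagger AW-\omega(A)\|\le O(\epsilon')+2nf(\ell-r_0).\tag{14}$$
It therefore suffices to make $\epsilon'$ a small multiple of $\epsilon$.

### 5.1 Constant-depth circuits

*Proof of Theorem 2.* Here $w$ and $m$ are constants, independent of $\delta$. Use a single sweep, which has $T=O(\ell)$ layers of constant-size gates. By (3) and (4), each layer satisfies
$$\|(1-\Pi_{X_i})W_i\Pi_{X_{i-1}}\|\le|Q|\delta.$$
These errors add, so $\epsilon'\le T|Q|\delta$. Take $\delta$ to be a small multiple of $\epsilon/(n\ell)$. Lemma 3 gives the running time and precision, and (14) gives the accuracy. ∎

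### 5.2 The entire gapped phase

*Proof of Theorem 3.* Put
$$\lambda=\log n,\quad\eta=\epsilon/n^4,\quad R=\lceil\lambda^{\max(5,4/a)}\rceil,\quad k=\lceil\log_2(1/\eta)\rceil,\quad L=40(k+1)R.$$
Let $\delta=\lambda^{-c_0}$, with $c_0$ to be chosen. Then $w=\mathrm{poly}(\log\lambda)$, so $m\le R$. Also $|\Lambda(9\ell)|f(R/2)\le\eta^2$. In particular, each $q_x$ is within $\eta$ of an operator on $B(x,R)$.

We learn every gate by Lemma 3 and correct it by Lemma 5. For each gate choose a point $y$ of its cell. The corrected gate is supported on $B(y,R)$. Applying Lemma 1 to $(\widetilde V-\iota)^\dagger(\widetilde V-\iota)$ gives
$$\|(\widetilde V-\iota)\Pi_{B(y,2R)}\|\le3\eta.\tag{15}$$
Corrected gates in one layer may overlap. We split each layer into $O(R^D)$ sublayers of disjoint gates.

*One stage.* A stage starts from a staircase $Q\cap F_t$ and consists of $k+1$ corrected sweeps $\widetilde W_0,\dots,\widetilde W_k$, each of $L$ rounds. After $i$ of its rounds, sweep $j$ has reached
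$$X_{j,i}=\big(Q(-im/4)\cap F_{t+i\nu m}\big)(-10jR).$$
Thus each sweep repeats the previous one, set back by $10R$ on all sides. Put
$$Y_j=\bigcup_{i=0}^LX_{j,i}(-5R).$$

The height bound (7) and $m\le R$ imply three facts.

1. If $x\in X_{j,i}(-5R)$, no gate of sweep $j$ after its first $i$ rounds meets $B(x,R)$. Those gates lie above height $t+i\nu m-10j\nu R-2\nu R$.
2. For every gate of sweep $j+1$, we have $B(y,2R)\subseteq Y_j$. Indeed, $y\in X_{j,i}(-7R)$ if its round starts from $X_{j+1,i}$.
3. If $x\in X_{j+1,0}$, no gate of sweeps $0,\dots,j$ meets $B(x,R)$.

Fix $x\in Y_{j+1}$, and consider the past light cone of $B(x,R)$ in sweep $j+1$. The sweep has $O(LR^D)$ sublayers, and each enlarges the light cone by at most $2R$. Let $N_x$ consist of $x$ and the cubes $B(y,2R)$ of the gates in this light cone. By fact 2, $N_x\subseteq Y_j$.

We claim that, for a constant $c_1$ independent of $c_0$,
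$$|N_x|\le\lambda^{c_1},\qquad\|q_x\widetilde W_{j+1}\Pi_{N_x}\|\le\lambda^{c_1}\eta,\qquad\|q_x\widetilde W_{j+1}\Pi_{X_{j+1,0}}\|\le\lambda^{c_1}\delta.\tag{16}$$
The first bound holds because $L$ and $R$ are polynomials in $\lambda$ that do not involve $c_0$.

For the other two, truncate $q_x$ to $B(x,R)$, after which only gates in the light cone matter. For the second bound, use (15) to replace these gates by $\iota$ one at a time, starting from the earliest. Then use $q_x\Pi_{N_x}=0$.

For the third, choose $i$ with $x\in X_{j+1,i}(-5R)$ and drop the later rounds by fact 1. Replace each gate in the light cone by its uncorrected version, at cost $O(\lambda\delta)$ per gate. Gates outside the light cone can be replaced at no cost. Lemma 4 now gives the bound, since its term $2T|Q|\eta$ is smaller than $\delta$.

*Contraction.* Define
$$\Gamma_j=\widetilde W_j\cdots\widetilde W_0\,\Pi_{Q\cap F_t},\qquad a_j=\max_{x\in Y_j}\|q_x\Gamma_j\|,$$
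with $a_j=0$ if $Y_j$ is empty. Fact 3 and (3) give $\|(1-\Pi_{X_{j+1,0}})\Gamma_j\|\le2|Q|\eta$. Since the projectors commute,
$$\Gamma_j=\Pi_{N_x}\Gamma_j+\Pi_{X_{j+1,0}}(1-\Pi_{N_x})\Gamma_j+(1-\Pi_{N_x})(1-\Pi_{X_{j+1,0}})\Gamma_j.$$

Apply $q_x\widetilde W_{j+1}$ to this identity. By (3), $\|(1-\Pi_{N_x})\Gamma_j\|\le|N_x|a_j$. Together with (16), this gives
$$a_{j+1}\le\lambda^{c_1}\eta+\lambda^{2c_1}\delta\,a_j+2|Q|\eta.$$
Choose $c_0=2c_1+1$. Then $a_{j+1}\le a_j/2+O(n\eta)$. Since $a_0\le1$, we conclude that $a_k=O(n\eta)$.

By the choice of $L$, the set $Y_k$ contains the staircase
$$X^{\rm new}=Q(-Lm/2)\cap F_{t+3\nu Lm/4}.$$
Hence $\|(1-\Pi_{X^{\rm new}})\Gamma_k\|=O(n^2\eta)$.

*The whole circuit.* A stage advances by $3Lm/4$ and erodes by two thirds of that amount. So $O(\ell)$ stages give a total advance between $10\ell$ and $10.5\ell$, with erosion at most $7\ell$. The errors of the stages add to $O(\ell n^2\eta)=o(\epsilon)$, and (14) gives the required accuracy.

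Each stage has $\mathrm{poly}(\lambda)$ sublayers, and each gate has size $\exp(\mathrm{poly}(\log\lambda))$. This proves the depth bound. There are $n\,\mathrm{poly}(\lambda)$ gates, and all data they need lie in $\Lambda(9\ell)$. By Lemmas 3 and 5, each is learned in polynomial time.

If $H$ is known, each gate takes classical time $n^{o(1)}$. The only data are marginals on cubes of side $\mathrm{poly}(\log\lambda)$, to precision $n^{-o(1)}$. Tomography on disjoint cubes can be done in parallel, so $n^{o(1)}$ copies suffice. ∎

**Remark.** The proofs use (1) only for boxes of polylogarithmic side and for staircases $Q\cap S$ with $Q\supseteq\Lambda(\ell)$. A finite system on $\Lambda$ with physical boundaries can be padded with a product state. If (1) holds for these two kinds of region, the algorithms prepare its full pure ground state.

## 6 Discussion

Efficient circuit learning requires neither mobile excitations nor strictly finite-range correlations. One direction of growth is enough, and the spectral gap converts low-accuracy local maps into a high-accuracy global circuit. In particular, every gapped ground state of a finite-range Hamiltonian in the phase of a translation-invariant topological stabilizer model can be learned on a box in polynomial time.

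Three questions remain open. First, we prepare the state on a box. On a torus a fracton model can have exponentially many locally indistinguishable ground states, and we do not know how to learn a circuit for even one of them after an unknown constant-depth circuit has been applied. Second, we do not know whether every translation-invariant commuting model with LTQO on boxes is sweepable. Third, our analysis needs a commuting model somewhere in the phase, so it does not cover chiral phases.
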